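# Tight $\Theta(1/\epsilon^2)$ Message Complexity for Noisy Consensus + SGD Under Stable Oblivious Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nodes of a network minimize the average of their local objectives by taking stochastic gradient steps and averaging noisy copies of their neighbours' iterates. Mukherjee and Chakraborty (2025) showed that, under the Polyak-Lojasiewicz (PL) condition, skipping most gradient steps lowers the computation to $O(\log(1/\epsilon)/\epsilon)$, while the communication stays at $O(\log^2(1/\epsilon)/\epsilon^2)$ rounds. This letter shows that the exponent 2 cannot be lowered by scheduling. We allow all time-varying nonnegative averaging weights, all step sizes in a stable range and all skipping patterns, provided they are chosen independently of the objective and the noise. The output may be any function of the entire run. If the gradients are noisy, the objectives are heterogeneous, the condition number is at least 8 and the dimension is at least logarithmic in the number of iterations, then $\Omega(1/\epsilon^2)$ messages are necessary, even under strong convexity and Gaussian noise. We also construct a schedule that meets this bound for PL functions with $O(1/\epsilon)$ stochastic gradients and no logarithmic factor. With mini-batches of size $B$, and with the network and problem constants fixed, the optimal dimension-free message count in this class is $\Theta(1/(B\epsilon^2)+1/\epsilon)$.**

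***Index Terms*—Decentralized optimization, communication noise, lower bounds, PL condition.**

## I. Introduction

We study the minimization of $f=(1/m)\sum_i f_i$ by $m$ nodes, where node $i$ samples gradients of $f_i$ and hears its neighbours through additive noise. The standard method is *Noisy Consensus + Stochastic Gradient Descent (SGD)*, in which each node keeps one vector, averages it with what it hears, and takes a gradient step. Building on the skipping technique of [2], Mukherjee and Chakraborty [1] proved that for PL functions this method needs only $O(\log(1/\epsilon)/(m\epsilon))$ stochastic gradients per node. Its number of rounds, however, is $O(\log^2(1/\epsilon)/(m\epsilon^2))$.

Essentially the same $1/\epsilon^2$ appears under strong convexity in [3]–[6]. Michelusi [7] recently posed the problem of finding the cheapest schedule of step sizes and operating modes. That work optimizes an upper bound on the error, since the exact problem appears intractable. There are reasons to hope that some schedule does better than $1/\epsilon^2$. Gradient tracking, which uses additional variables, comes arbitrarily close to $1/\epsilon$ iterations with exact gradients [8]. Over noiseless links, extrapolating the iterates cancels the leading bias of decentralized SGD on sufficiently smooth functions [9].

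In this letter, we determine the best that a schedule can do. Let $\sigma_c$, $\sigma_g$ and $\sigma_*$ measure the link noise, the gradient noise and the gradient disagreement at the optimum. We show that every stable schedule that is oblivious to the objective and the noise needs

$$\Omega\left(\frac{\sigma_c^2\min\{\sigma_g,\sigma_*\}^2}{\epsilon^2}\right)$$

messages on every graph, however its iterates are post-processed. The bound requires small $\epsilon$, a condition number of at least 8, and a dimension logarithmic in the number of iterations. On bounded-degree graphs, it shows that the round count of [1] is optimal in $\epsilon$ and $m$ up to its logarithmic factor. We then give a schedule that matches the bound as $\epsilon\to0$, up to factors depending only on the condition number and the radius of the graph. Together, the two results give the exact trade-off between batch size and communication. In particular, the $1/\epsilon^2$ cost disappears when the gradients are exact.

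The closest lower bounds known to us concern noiseless links. They are an $\Omega(1/\sqrt\epsilon)$ bound for decentralized SGD with a constant step size [10], and bounds for federated averaging [11]–[13]. Noisy channels are treated in [14], but for a server-based model and convex objectives. We borrow from [12], [13] the use of a piecewise quadratic function to turn fluctuations into bias. Hiding a perturbation where the algorithm never looks is a classical device [15]. Our main new ingredient is a counting argument, valid for arbitrary weights, that charges every useful gradient step to the messages that undo its displacement.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $y^+=\max\{y,0\}$, $\mathbf 1_d$ for the all-ones vector, and $\circ$ for the entrywise product. Logarithms are natural.

## II. Problem Description and Algorithm Overview

The $m\ge2$ nodes are connected by an undirected connected graph $G$ with edge set $\mathcal E$, and $f_i:\mathbb R^d\to\mathbb R$. We use the setting of [1], with the initial gap and the independence of the noise made explicit.

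*Assumption 1:* Each $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2:* The function $f$ attains its minimum $f^*$ on a set $\mathcal S^*$. It satisfies $f(\mathbf 0)-f^*\le\Delta$ and $\|\nabla f(\boldsymbol x)\|^2\ge2\mu(f(\boldsymbol x)-f^*)$ for all $\boldsymbol x$. We put $\kappa=L/\mu$.

*Assumption 3:* For $\boldsymbol x\in\mathcal S^*$, we have $\frac1m\sum_i\|\nabla f_i(\boldsymbol x)-\nabla f(\boldsymbol x)\|^2\le\sigma_*^2$.

*Assumption 4:* Given the schedule and the past, the gradient errors $\boldsymbol g_i(\boldsymbol x_i(t))-\nabla f_i(\boldsymbol x_i(t))$ and the link noises $\boldsymbol n_{ji}(t)$ are independent and have mean zero. Their second moments are at most $\sigma_g^2$ and $\sigma_c^2$, respectively, where $\sigma_c>0$.

A *schedule* consists of row-stochastic matrices $\boldsymbol P(t)$ with nonnegative entries, supported on $G$ and the diagonal, and step sizes $\eta_i(t)\ge0$, for $0\le t<K$. All schedules in this letter are *oblivious*. They may be random and may depend on $G$, $\epsilon$ and the constants above, but they are independent of the noise and do not otherwise depend on the $f_i$.

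---

**Algorithm 1** Scheduled Noisy Consensus + SGD

**Initialization:** $\boldsymbol x_i(0)=\mathbf 0$ for all $i$.

**for** $t=0,\dots,K-1$ and each node $i$ **do**

1. Receive one message $\boldsymbol x_j(t)+\boldsymbol n_{ji}(t)$ from each $j\ne i$ with $P_{ij}(t)>0$.
2. Compute $\boldsymbol g_i(\boldsymbol x_i(t))$ if $\eta_i(t)>0$, and skip it otherwise.
3. Update

$$\boldsymbol x_i(t+1)=P_{ii}(t)\boldsymbol x_i(t)+\sum_{j\ne i}P_{ij}(t)\big(\boldsymbol x_j(t)+\boldsymbol n_{ji}(t)\big)-\eta_i(t)\boldsymbol g_i(\boldsymbol x_i(t)).\tag{1}$$

**Output:** any, possibly randomized, function $\hat{\boldsymbol x}$ of the *record*, which consists of the schedule and all iterates, messages and stochastic gradients.

---

Let $Q_i$ be a deterministic upper bound on the number of messages that node $i$ receives. The *message count* is $Q=\sum_iQ_i$. We call a schedule *$\lambda$-stable* if

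$$\lambda\,\eta_i(t)\le P_{ii}(t)\quad\text{for all }i,t.\tag{2}$$

For $\lambda=L/2$ and a node that is not listening, this is the classical range $\eta\le2/L$. For $\lambda=4\mu$, it admits steps as long as $1/(4\mu)$.

The method of [1] is the case $\boldsymbol P(t)=(1-c)\boldsymbol I+c\boldsymbol W$ and $\eta_i(t)=\eta\chi_i(t)/\theta$, where $\boldsymbol W$ is the mixing matrix and $\chi_i(t)\sim Bernoulli(\theta)$. Algorithm 1 also covers local steps, consensus-only rounds, asymmetric weights and arbitrary averaging of the iterates.

## III. Lower Bound Analysis

*Theorem 1:* There is a universal constant $c_0>0$ with the following property. Let $4\mu\le\lambda\le L/2$ and $0<\epsilon\le c_0\min\{\Delta,\sigma_*^2/\lambda\}$, and let $d\ge1000\log(4m(K+1))$ be even. Suppose that a $\lambda$-stable schedule and an output rule achieve $\mathbb E[f(\hat{\boldsymbol x})-f^*]\le\epsilon$ on every problem in dimension $d$ that satisfies Assumptions 1–4. Then

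$$Q\ge c_0\,\sigma_c^2\left(\frac{\min\{\sigma_g,\sigma_*\}^2}{\epsilon^2}+\frac{m\lambda}{\epsilon}\right).\tag{3}$$

The conclusion holds even if accuracy is required only for $(\lambda/4)$-strongly convex $f_i$ and i.i.d. Gaussian noise.

*Proof:* Dividing $f_i$ and $\boldsymbol g_i$ by $\lambda$ and multiplying the step sizes by $\lambda$ leaves the iterates unchanged. It divides $\epsilon,\Delta,\sigma_g,\sigma_*,\mu,L$ by $\lambda$. We may therefore assume $\lambda=1$, so that

$$\boldsymbol M(t)=\boldsymbol P(t)-\operatorname{diag}(\boldsymbol\eta(t))$$

has nonnegative entries. Put $R=\sqrt\Delta$ and $r=10^4\sqrt\epsilon$. Fix parameters $0<\zeta\le\sigma_*/2$ and $0\le\sigma\le\sigma_g$, to be chosen in Step 6, such that

$$r\le\min\{R,\zeta\}/2500.\tag{4}$$

In Steps 1–4 we condition on the schedule.

**Step 1: A reference problem.** Set $b_j=\zeta$ at $\lfloor m/2\rfloor$ nodes and $b_j=-\zeta\lfloor m/2\rfloor/\lceil m/2\rceil$ at the others. Then $\sum_jb_j=0$ and $\zeta/2\le|b_j|\le\zeta$. Set $s_k=1$ for $k\le d/2$ and $s_k=-1$ for $k>d/2$. With $\boldsymbol x^\star=-(R/\sqrt d)\mathbf 1_d$ and $\boldsymbol y=\sqrt d(\boldsymbol x-\boldsymbol x^\star)$, define

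$$F_j(\boldsymbol x)=\frac1d\sum_{k=1}^d\Big(\frac{y_k^2}{2}-\frac{(y_k^+)^2}{4}-s_kb_jy_k\Big).$$

Each $F_j$ is $\frac12$-strongly convex and $1$-smooth. Their average $F$ satisfies $F\ge F(\boldsymbol x^\star)=0$ and $F(\mathbf 0)=R^2/4$, and $\|\nabla F_j-\nabla F\|=|b_j|$ everywhere. Let the gradient and link noises be independent Gaussians with covariances $\sigma^2\boldsymbol I/d$ and $\sigma_c^2\boldsymbol I/d$.

Let $\boldsymbol y^k(t)\in\mathbb R^m$ collect the $k$th $\boldsymbol y$-coordinates of the $m$ iterates. Then $\boldsymbol y^k(0)=R\mathbf 1_m$, and (1) becomes

$$\boldsymbol y^k(t+1)=\boldsymbol M(t)\boldsymbol y^k(t)+\boldsymbol\eta(t)\circ\big(s_k\boldsymbol b+\tfrac12\boldsymbol y^k(t)^+\big)+\boldsymbol\xi^k(t).\tag{5}$$

The $\xi_j^k(t)$ are independent centered Gaussians with variances $\sigma^2\eta_j(t)^2+\sigma_c^2\sum_{l\ne j}P_{jl}(t)^2$.

For a node $i$ and a time $T\le K$, define the nonnegative weights

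$$w_j(t)=[\boldsymbol M(T-1)\cdots\boldsymbol M(t)]_{ij},\qquad\pi_j(t)=w_j(t+1)\eta_j(t),$$

where the empty product at $t=T$ is the identity. Their dependence on $(i,T)$ is suppressed, and sums over $(j,t)$ range over all nodes $j$ and all $0\le t<T$. Put

$$u_i(T)=\sum_jw_j(0),\qquad a_i(T)=\sum_{j,t}\pi_j(t)b_j,$$

$$V_i(T)=\sum_{j,t}w_j(t+1)^2\Big(\sigma^2\eta_j(t)^2+\sigma_c^2\sum_{l\ne j}P_{jl}(t)^2\Big).\tag{6}$$

Row $j$ of $\boldsymbol M(t)$ sums to $1-\eta_j(t)$, so telescoping gives

$$u_i(T)+\sum_{j,t}\pi_j(t)=1.\tag{7}$$

In particular, $|a_i(T)|\le\zeta$. We also have

$$\boldsymbol a(0)=\mathbf 0,\qquad\boldsymbol a(t+1)=\boldsymbol M(t)\boldsymbol a(t)+\boldsymbol\eta(t)\circ\boldsymbol b.\tag{8}$$

Unrolling (5) gives

$$y_i^k(T)=Ru_i(T)+s_ka_i(T)+Z^k_i(T)+\tfrac12\sum_{j,t}\pi_j(t)\,y_j^k(t)^+,\tag{9}$$

where $Z_i^1(T),\dots,Z_i^d(T)$ are i.i.d. $\mathcal N(0,V_i(T))$. Finally, define

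$$e_i(T)=Ru_i(T)+|a_i(T)|+\sqrt{V_i(T)},\qquad\bar e_i(T)=\max\Big\{e_i(T),\ \sum_{j,t}\pi_j(t)e_j(t)\Big\}.$$

These two quantities are determined by the schedule.

**Step 2: The iterates stay away from $\boldsymbol x^\star$.** *With probability at least $1/2$,*

$$\|\boldsymbol x_i(T)-\boldsymbol x^\star\|\ge\bar e_i(T)/64\quad\text{for all }i\text{ and all }T\le K.\tag{10}$$

Fix $(i,T)$ and drop it from the notation. Choose $d/2$ coordinates with $s_ka\ge0$. Each of them has $Z^k\ge\sqrt V$ with probability greater than $0.158$. By Hoeffding's inequality, at least $d/16$ of them do, except with probability $e^{-d(0.033)^2}\le e^{-d/1000}$. Also, $\frac1d\sum_kZ^k\ge-\sqrt V/16$, except with probability $e^{-d/512}$. By the union bound and the condition on $d$, both events hold for all $(i,T)$ with probability at least $1/2$.

On this event, the last term of (9) being nonnegative, we have $\frac1d\sum_ky_i^k(T)^+\ge e_i(T)/16$ for all $(i,T)$. Averaging (9) over $k$ and using $\sum_ks_k=0$ then gives

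$$\frac1d\sum_ky_i^k(T)\ge-\frac{e_i(T)}{16}+\frac1{32}\sum_{j,t}\pi_j(t)e_j(t).$$

The norm $\|\boldsymbol x_i(T)-\boldsymbol x^\star\|=(\frac1d\sum_ky_i^k(T)^2)^{1/2}$ dominates the left-hand sides of both inequalities. The first inequality, and the sum of the two, give (10).

**Step 3: Recovering accuracy takes many messages.** *Let $0<\rho\le\min\{R,\zeta\}/8$ and $e_j(t_1)\le\rho$. Let $t_0\le t_1$ satisfy either $t_0=0$ or $\sigma\eta_j(t_0-1)\ge8\rho$. Then node $j$ receives at least $\sigma_c^2/(64\rho^2)$ messages in iterations $t_0,\dots,t_1-1$.*

Put $q(t)=\prod_{t\le v<t_1}M_{jj}(v)$. This is at most the weight $w_j(t)$ of the pair $(j,t_1)$. If $t_0=0$, then $Rq(0)\le Ru_j(t_1)\le\rho$. Otherwise, (6) gives $8\rho\,q(t_0)\le\sqrt{V_j(t_1)}\le\rho$. In both cases, $q(t_0)\le1/8$. Define

$$\alpha=\sum_{t=t_0}^{t_1-1}q(t+1)\sum_{l\ne j}P_{jl}(t),\qquad\beta=\sum_{t=t_0}^{t_1-1}q(t+1)\eta_j(t).$$

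Telescoping gives $q(t_0)+\alpha+\beta=1$. By (8),

$$a_j(t_1)=q(t_0)a_j(t_0)+\sum_{t=t_0}^{t_1-1}q(t+1)\sum_{l\ne j}P_{jl}(t)a_l(t)+\beta b_j.$$

Hence $\zeta/8\ge|a_j(t_1)|\ge\beta\zeta/2-(1-\beta)\zeta$. This forces $\beta\le3/4$, and so $\alpha\ge1/8$.

If node $j$ receives $n$ messages in these iterations, the double sum defining $\alpha$ has at most $n$ nonzero terms. By Cauchy–Schwarz and (6),

$$1/64\le\alpha^2\le nV_j(t_1)/\sigma_c^2\le n\rho^2/\sigma_c^2,$$

which proves the claim.

**Step 4: The counting argument.** *Suppose that $\bar e_i(T)\le r$ for some $(i,T)$. Then*

$$Q_i\ge\frac{\sigma_c^2}{64r^2},\qquad\text{and, if }\sigma=\zeta,\qquad Q\ge\Big(\frac{\sigma_c\zeta}{5000r^2}\Big)^2.\tag{11}$$

The first bound is Step 3 with $\rho=r$ and $t_0=0$. For the second, put

$$\rho=20r,\qquad h=9\rho,\qquad\Gamma=\frac{\rho r\sqrt Q}{\sigma_c\zeta}.$$

By (4), Step 3 applies with this $\rho$, and $h\le\zeta/12$. Classify the pairs $(j,t)$ with $t<T$ as follows:

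- *far*, if $e_j(t)>\rho$;
- *long*, if $e_j(t)\le\rho$ and $\zeta\eta_j(t)\ge8\rho$;
- *short*, otherwise.

Let $\Pi_{\rm far},\Pi_{\rm long},\Pi_{\rm short}$ be the sums of $\pi_j(t)$ over the three classes. From $\bar e_i(T)\le r$ and (4), we get $\Pi_{\rm far}\le1/20$ and $u_i(T)\le1/2500$.

Consider the long pairs of one node, in order of time. By Step 3, the node receives at least $\sigma_c^2/(64\rho^2)$ messages before the first of them, and as many strictly between any two consecutive ones. There are therefore at most $64\rho^2Q/\sigma_c^2$ long pairs in the network. By (6), $\sum_{j,t}\pi_j(t)^2\le r^2/\zeta^2$, so Cauchy–Schwarz gives

$$\Pi_{\rm long}\le8\Gamma.\tag{12}$$

Put $c_j(t)=\sum_{l\ne j}P_{jl}(t)$. Since there are at most $Q$ messages, Cauchy–Schwarz and (6) also give

$$J:=\sum_{j,t}w_j(t+1)c_j(t)\le\frac{r\sqrt Q}{\sigma_c},\qquad\text{that is,}\qquad\frac{hJ}{\zeta}\le9\Gamma.\tag{13}$$

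To control the short pairs, we use the potential $\psi_j(t)=|a_j(t)-h\operatorname{sgn}b_j|$. We claim that

$$\psi_j(t+1)\le\sum_lM_{jl}(t)\psi_l(t)+4hc_j(t)+\begin{cases}-\zeta\eta_j(t)/4,&(j,t)\text{ short},\\ \zeta\eta_j(t),&\text{otherwise}.\end{cases}\tag{14}$$

Drop the argument $t$, and let $\varsigma=\operatorname{sgn}b_j$, $z=h-\varsigma a_j$ and $p=|b_j|-h\in[0,\zeta]$. Note that $|z|=\psi_j$. Since $c_j+M_{jj}+\eta_j=1$, (8) gives

$$\varsigma a_j(t+1)-h=\sum_{l\ne j}P_{jl}(\varsigma a_l-h)-(M_{jj}z-\eta_jp).$$

Using $|\varsigma a_l-h|\le\psi_l+2h$, we obtain

$$\psi_j(t+1)\le\sum_{l\ne j}P_{jl}\psi_l+2hc_j+|M_{jj}z-\eta_jp|.$$

The last term is always at most $M_{jj}\psi_j+\zeta\eta_j$, which proves the second case of (14). For a short pair, we have $\eta_jp\le8\rho\le z$ and $\eta_jp\le h$. Hence

$$(\eta_jp-M_{jj}z)^+\le(1-M_{jj})\eta_jp\le(c_j+\eta_j)h.$$

The identity $|A-A'|=A-A'+2(A'-A)^+$ now yields

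$$|M_{jj}z-\eta_jp|\le M_{jj}\psi_j+2hc_j-\eta_j(p-2h).$$

Since $p-2h\ge\zeta/2-3h\ge\zeta/4$, the first case of (14) follows.

Multiply (14) by $w_j(t+1)$ and sum over $(j,t)$. The $\psi$ terms telescope, and $\psi_j(0)=h$, so

$$0\le\psi_i(T)\le hu_i(T)+4hJ+\zeta(\Pi_{\rm far}+\Pi_{\rm long})-\zeta\Pi_{\rm short}/4.$$

Eliminating $\Pi_{\rm short}$ with (7), and using (12) and (13), we get

$$1\le2u_i(T)+\frac{16hJ}{\zeta}+5(\Pi_{\rm far}+\Pi_{\rm long})\le\frac2{2500}+\frac14+184\,\Gamma.$$

Thus $\Gamma\ge1/250$, which is the second bound in (11).

**Step 5: Hiding the minimizer.** *There is no fixed set $S$ of at least $m/2$ nodes such that, for every realization of the schedule, $\bar e_i(T)>r$ for all $i\in S$ and $T\le K$.*

Suppose that $S$ is such a set. Put $\delta=r/64$ and

$$\phi_0(\boldsymbol z)=z_1\big((1-\|\boldsymbol z\|^2)^+\big)^2,\qquad\phi(\boldsymbol x)=\frac{\delta^2}{32}\,\phi_0\Big(\frac{\boldsymbol x-\boldsymbol x^\star}{\delta}\Big).$$

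Both $\phi_0$ and $\nabla\phi_0$ vanish outside the open unit ball. Inside it, differentiation gives

$$\|\nabla^2\phi_0(\boldsymbol z)\|\le12\|\boldsymbol z\|(1-\|\boldsymbol z\|^2)+8\|\boldsymbol z\|^3\le8.$$

So $\nabla\phi$ is $\frac14$-Lipschitz, $\|\nabla\phi\|\le\delta/4$, $|\phi|\le\delta^2/32$ and $\|\nabla\phi(\boldsymbol x^\star)\|=\delta/32$.

Define two problems by $f_j^\pm=F_j\pm\phi$ for $j\in S$ and $f_j^\pm=F_j$ for $j\notin S$. Each $f_j^\pm$ is $\frac14$-strongly convex and $\frac54$-smooth. The gradient disagreement is at most $\zeta+\delta/4\le\sigma_*$ everywhere, and the initial gap is at most $R^2/4+\delta^2/32\le\Delta$. Since $\mu\le1/4$ and $L\ge2$, both problems satisfy Assumptions 1–4.

The averages $f^\pm=F\pm(|S|/m)\phi$ satisfy $f^\pm(\boldsymbol x^\star)=0$ and $\|\nabla f^\pm(\boldsymbol x^\star)\|\ge\delta/64$. By smoothness, $\min f^\pm\le-\frac25(\delta/64)^2$. Since $f^++f^-=2F\ge0$, every $\boldsymbol x$ satisfies

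$$\big(f^+(\boldsymbol x)-\min f^+\big)+\big(f^-(\boldsymbol x)-\min f^-\big)\ge\tfrac45(\delta/64)^2.\tag{15}$$

Run the algorithm on $F$, $f^+$ and $f^-$ with the same schedule, noise and output randomness. On the event (10), no node of $S$ comes within distance $\delta$ of $\boldsymbol x^\star$ in the run on $F$. By induction on $t$, the three records then coincide, and so do the outputs. This event has probability at least $1/2$. By (15), one of the two problems has expected error at least

$$\tfrac15(\delta/64)^2=\frac{10^8\,\epsilon}{5\cdot4096^2}>\epsilon,$$

contradicting the hypothesis of the theorem.

**Step 6: Conclusion.** First take $\zeta=\sigma_*/2$ and $\sigma=0$. Condition (4) holds if $c_0$ is small enough. The set $S=\{i:Q_i\le2Q/m\}$ has at least $m/2$ elements, so Steps 4 and 5 give

$$Q\ge m\sigma_c^2/(128r^2).\tag{16}$$

Next take $\sigma=\zeta=\min\{\sigma_g,\sigma_*/2\}$. If $r\le\zeta/2500$, then Steps 4 and 5, with $S$ the set of all nodes, give

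$$Q\ge\Big(\frac{\sigma_c\zeta}{20000r^2}\Big)^2.\tag{17}$$

If $r>\zeta/2500$, then (17) already follows from (16). Averaging (16) and (17), substituting $r^2=10^8\epsilon$ and undoing the normalization proves (3). ■

The proof shows why the cost is $1/\epsilon^2$. Accuracy $\epsilon$ forces most of the gradient weight onto points within about $\sqrt\epsilon$ of the minimizer, and heterogeneity makes each gradient step push its node away from there. Short steps must be undone by consensus, which lets in link noise. Long steps are noisy, so about $1/\epsilon$ of them are needed, and each takes about $1/\epsilon$ messages to undo.

*Corollary 1:* Let $\kappa\ge8$ and $\sigma_g,\sigma_*>0$. Consider the method of [1] with any oblivious, possibly time-varying, parameters satisfying $c\ge0$ and $4\mu\eta/\theta\le1-c$, and with any output rule. If it reaches a sufficiently small accuracy $\epsilon$ in $K$ rounds in every dimension, then

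$$K\ge\frac{c_0\,\sigma_c^2\min\{\sigma_g,\sigma_*\}^2}{2|\mathcal E|\,\epsilon^2}.$$

*Proof:* The schedule is $4\mu$-stable, and we may take $Q=2|\mathcal E|K$. Apply Theorem 1. ■

*Remark 1:* The parameters of [1] satisfy these conditions for large $K$. The error criterion of [1], which averages over the nodes, corresponds to outputting a uniformly random node. On bounded-degree graphs, Corollary 1 gives $K=\Omega(1/(m\epsilon^2))$, against the $O(\log^2(1/\epsilon)/(m\epsilon^2))$ of [1].

*Remark 2:* The hard instances have Lipschitz gradients but not Lipschitz Hessians. The theorem therefore leaves room for extrapolation methods such as [9] on smoother classes.

## IV. Convergence Analysis of a Matching Schedule

The next schedule coordinates the skipping across nodes and spends many messages between gradient steps, in the spirit of nested methods [16]. Like [7], it reduces the error in stages. Let $D$ be the radius of $G$, and let $N$ be the total number of stochastic gradients computed in the network.

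*Theorem 2:* Let Assumptions 1–4 hold, with $\epsilon\le\Delta/2$ and $\epsilon\log(2\Delta/\epsilon)\le L\sigma_c^2$. There is a deterministic $L$-stable schedule, independent of $d$, with $K\le Q+N$ and $\mathbb E[f(\boldsymbol x_i(K))-f^*]\le\epsilon$ at every node, for which

$$Q=O\Big(D^2\sigma_c^2\Big(\frac{\kappa^3\sigma_g^2}{\epsilon^2}+\frac{m\kappa^2L}{\epsilon}\Big)\Big),\qquad N=O\Big(\frac{\kappa\sigma_g^2}{\mu\epsilon}+m\kappa\log\frac\Delta\epsilon\Big).\tag{18}$$

If $0<\sigma_*<\sigma_g$, then for all sufficiently small $\epsilon$ there is also such a schedule with

$$Q=O\big(D^2\kappa^3\sigma_c^2\sigma_*^2/\epsilon^2\big),\qquad N=O\big(\kappa\sigma_g^2/(\mu\epsilon)\big).\tag{19}$$

The hidden constants are universal.

*Proof:* For $p\in(0,1]$, let node $i$ listen to an idle neighbour $j$ for $n$ iterations, using the weight $P_{ij}=(p/n)/(1-p+pv/n)$ in the $v$th of them. By induction on $v$, this replaces $\boldsymbol x_i$ by $(1-p)\boldsymbol x_i+p(\boldsymbol x_j+\bar{\boldsymbol n})$, where $\bar{\boldsymbol n}$ is the average of $n$ link noises. We call this a *transfer*.

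Fix a spanning tree of depth $D$ with root 1, and let $m_j$ be the size of the subtree at $j$. Then $\sum_{j\ne1}m_j\le mD$. An *epoch* has integer parameters $n,H\ge1$ and step sizes $\gamma\le\tau\le1/L$. Put $\omega_j=\gamma/(m\tau)$ for $j\ne1$, and $\omega_1=1-\sum_{j\ne1}\omega_j\ge1/m$. The epoch has three parts.

1. Going down the tree, each node $j\ne1$ copies its parent by a transfer with $p=1$ and $nm_j$ messages.
2. Each node $j$ takes $H$ gradient steps of size $\gamma/(m\omega_jH)\le\tau/H$ without communicating.
3. Going up the tree, each node merges its children one at a time, using a transfer with $nm_j$ messages for child $j$. The values of $p$ are chosen so that, noise aside, the node ends with the $\omega$-weighted average over its subtree.

An epoch is $L$-stable and uses at most $2nmD$ messages and $mH$ gradients. Let $\boldsymbol z$ and $\boldsymbol z'$ be the root's state before and after it, and let $\boldsymbol x_j^v$ be the points at which gradients are computed. Suppose that $D\sigma_c^2/n\le\nu^2$. After part 1, each node holds $\boldsymbol z$ plus a zero-mean error with second moment at most $\nu^2$.

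Each of the two transfer errors on the edge above $j$ has second moment at most $\sigma_c^2/(nm_j)$, and enters $\boldsymbol z'$ with coefficient $\gamma m_j/(m\tau)$. Consequently,

$$\boldsymbol z'=\boldsymbol z-\gamma\big(\nabla f(\boldsymbol z)+\boldsymbol\beta+\boldsymbol\xi\big),\qquad\boldsymbol\beta=\frac1{mH}\sum_{j,v}\big(\nabla f_j(\boldsymbol x_j^v)-\nabla f_j(\boldsymbol z)\big),$$

where $\boldsymbol\xi$ is a sum of martingale differences satisfying

$$\mathbb E[\boldsymbol\xi\mid\boldsymbol z]=\mathbf 0,\qquad\mathbb E\|\boldsymbol\xi\|^2\le\frac{\sigma_g^2}{mH}+\frac{2\nu^2}{m\tau^2}=:\sigma_\xi^2.$$

Let $\gamma\le1/(6L)$. By smoothness,

$$\mathbb Ef(\boldsymbol z')\le\mathbb E\Big[f(\boldsymbol z)-\frac\gamma2\|\nabla f(\boldsymbol z)\|^2+\frac\gamma2\|\boldsymbol\beta\|^2+\frac{3L\gamma^2}2\big(\|\nabla f(\boldsymbol z)\|^2+\|\boldsymbol\beta\|^2+\|\boldsymbol\xi\|^2\big)\Big].$$

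The PL condition then gives

$$\mathbb E[f(\boldsymbol z')-f^*]\le\Big(1-\frac{\gamma\mu}2\Big)\mathbb E[f(\boldsymbol z)-f^*]+\gamma\,\mathbb E\|\boldsymbol\beta\|^2+\frac32L\gamma^2\sigma_\xi^2.\tag{20}$$

A *stage* reduces the root's expected gap from at most $2\epsilon'$ to at most $\epsilon'$. It uses

$$\nu^2=\frac{\mu\epsilon'}{500L^2},\qquad n=\Big\lceil\frac{D\sigma_c^2}{\nu^2}\Big\rceil,\qquad\gamma=\min\Big\{\frac1{6L},\frac{\mu\epsilon'}{12L\sigma_\xi^2}\Big\}.$$

We verify below that $\mathbb E\|\boldsymbol\beta\|^2\le\mu\epsilon'/8$ as long as the expected gap is at most $2\epsilon'$. By (20), the excess of the expected gap over $\epsilon'/2$ then contracts by the factor $1-\gamma\mu/2$ in each epoch. Hence $\lceil3/(\gamma\mu)\rceil$ epochs complete the stage.

We run stages with $\epsilon'=\Delta/2,\Delta/4,\dots$ until $\epsilon'\le\epsilon/2$, and then repeat part 1 once. By smoothness, this last broadcast adds at most $L\nu^2/2\le\epsilon/2$ to the expected gap of each node. Every iteration uses a message or a gradient, so $K\le Q+N$.

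To obtain (18), take $H=1$ and $\tau=1/L$. Then $\mathbb E\|\boldsymbol\beta\|^2\le L^2\nu^2\le\mu\epsilon'/8$ and $\sigma_\xi^2\le(\sigma_g^2+\mu\epsilon')/m$. A stage has $O(\kappa+\kappa\sigma_g^2/(m\mu\epsilon'))$ epochs, each with $m$ gradients and $O(mD^2\kappa L\sigma_c^2/\epsilon'+mD)$ messages. Summing over the stages gives (18), with an additional $O(DN)$ messages. These are absorbed because $\epsilon\log(2\Delta/\epsilon)\le L\sigma_c^2$.

To obtain (19), take $H=\lceil\sigma_g^2/\sigma_*^2\rceil$ and $\tau=\nu/\sigma_*$ in the stages with small $\epsilon'$. Then $2\sigma_*^2/m\le\sigma_\xi^2\le3\sigma_*^2/m$. As $\epsilon'\to0$, we have $\tau\propto\sqrt{\epsilon'}$ and $\gamma\propto\epsilon'$. So, below a threshold that does not depend on $\epsilon$,

$$\gamma\le\tau\le\frac1{6L},\qquad\epsilon'\le\min\Big\{\frac{\mu\sigma_*^2}{8L^2},\,L\sigma_c^2\Big\}.$$

Above this threshold we keep the previous parameters, at a cost that does not depend on $\epsilon$.

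Put $A_j^2=\max_v\mathbb E\|\boldsymbol x_j^v-\boldsymbol z\|^2$ and $G_j^2=\mathbb E\|\nabla f_j(\boldsymbol z)\|^2$. Minkowski's inequality gives

$$A_j\le\nu+\tau(G_j+LA_j)+\tau\sigma_g/\sqrt H,$$

and hence $A_j\le4\nu+2\tau G_j$. A smooth PL function satisfies $f(\boldsymbol z)-f^*\ge\frac\mu2\operatorname{dist}(\boldsymbol z,\mathcal S^*)^2$ [17, Th. 2]. As in [1, Eq. (19)], this and Assumptions 1 and 3 imply

$$\frac1m\sum_jG_j^2\le2\sigma_*^2+\frac{4L^2}\mu\,\mathbb E[f(\boldsymbol z)-f^*]\le3\sigma_*^2.$$

Therefore

$$\mathbb E\|\boldsymbol\beta\|^2\le\frac{L^2}m\sum_jA_j^2\le L^2(32\nu^2+24\tau^2\sigma_*^2)=56L^2\nu^2\le\frac{\mu\epsilon'}8.$$

Such a stage has $O(\kappa\sigma_*^2/(m\mu\epsilon'))$ epochs, each with $O(m\sigma_g^2/\sigma_*^2)$ gradients and $O(mD^2\kappa L\sigma_c^2/\epsilon')$ messages. Summing over the stages gives (19). ■

*Corollary 2:* Let $\kappa\ge8$ and $\sigma_*>0$. Let $Q^*(\epsilon)$ be the least message count of an $(L/2)$-stable schedule that, with some output rule, reaches accuracy $\epsilon$ under Assumptions 1–4 in every dimension.

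1. If $\sigma_g>0$, then for sufficiently small $\epsilon$,
$$Q^*(\epsilon)=\Theta\big(\sigma_c^2\min\{\sigma_g,\sigma_*\}^2/\epsilon^2\big),$$
with constants depending only on $\kappa$ and $D$.
2. Fix the graph and all problem constants, with $\sigma_g>0$, and replace each stochastic gradient by the average of $B$ independent samples. Then for sufficiently small $\epsilon$, uniformly in $B\ge1$,
$$Q^*(\epsilon)=\Theta\Big(\frac1{B\epsilon^2}+\frac1\epsilon\Big).$$
This is attained with $O(1/\epsilon+B\log(1/\epsilon))$ samples.
3. With the graph and constants fixed and $\sigma_g=0$, we have $Q^*(\epsilon)=\Theta(1/\epsilon)$.

*Proof:* Combine Theorem 1, for $\lambda=L/2$, with Theorem 2. For the second claim, replace $\sigma_g^2$ by $\sigma_g^2/B$ in (3) and (18). The restrictions on $\epsilon$ in these two bounds do not involve $\sigma_g$. ■

*Remark 3:* By the second claim, it matters how the $O(1/\epsilon)$ samples are grouped. Applied to the iterate one at a time, as in [1], they cost $1/\epsilon^2$ messages. Pooled in batches of size $B\le1/\epsilon$ at a common point, they cost a factor $B$ less.

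## V. Conclusion and Future Work

For stable oblivious schedules of Noisy Consensus + SGD with dimension-free guarantees, the logarithmic factors in [1] can be removed, but the $1/\epsilon^2$ communication cost cannot. Under gradient noise and heterogeneity, this cost survives every choice of weights, skipping pattern and post-processing, and it falls in proportion to the batch size until it reaches $1/\epsilon$.

The lower bound concerns the update (1). It does not cover data-dependent step sizes, steps violating (2), signed weights, coded messages, or additional variables such as those of gradient tracking. Within (1), it remains open whether the factor $D^2\kappa^3$ between Theorems 1 and 2 is necessary, and whether the bound for arbitrary output rules holds in a fixed dimension.
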